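\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,enumerate}
\usepackage{algorithm,algpseudocode}

\newcommand{\win}{\mathrm{Win}}
\newcommand{\pre}{\mathrm{Pre}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cells}{\mathcal{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}[1]{\mathcal{B}_{#1}}
\newcommand{\IT}{[\mathbf{T}_\mu]^\varepsilon}
\newcommand{\IP}{[\underline{\pre}_\mu]^\varepsilon}
\newcommand{\Sdom}{\textsc{Sdom}}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\begin{document}

\title{A Short Proof of Robust Completeness for Deterministic B\"uchi Control of Lipschitz Nonlinear Systems}
\author{Claude}
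\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main theorem of Li, Sun, and Liu on specification-guided control of discrete-time nonlinear systems. For specifications given by deterministic B\"uchi automata (DBA), the theorem states that an adaptive interval algorithm terminates and returns a set between the winning sets of the perturbed and nominal systems. As in the original proof, the state and input sets are compact, the dynamics and their interval enclosures have Lipschitz bound $\rho$, every input is within $\mu$ of a sampled input, and the perturbation bound is at least $\rho(\varepsilon+\mu)$, where $\varepsilon$ is the subdivision precision. We observe that the algorithm solves one particular game exactly. The two bounds then follow by comparing single moves of that game with those of the system, and no approximation error has to be tracked through the nested iterations.
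\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

\IEEEPARstart{F}{ormal} synthesis for a nonlinear system has to work with approximations, and these can hide controllers that exist. Robust completeness limits the loss: an algorithm must succeed wherever the specification can be enforced against a small disturbance. Liu \cite{liu2017} obtained this guarantee by placing a grid-based finite abstraction between two differently perturbed copies of the system. Algorithms that subdivide the state space during synthesis, and store no abstraction, were developed for invariance \cite{li2018} and reach-and-stay objectives \cite{li2021}. Li, Sun, and Liu \cite[Theorem 1]{lsl} proved the guarantee for such an algorithm and every linear temporal logic (LTL) formula recognized by a deterministic B\"uchi automaton (DBA).

Their proof is an error analysis. It imports from \cite{li2021} a two-sided bound for the interval predecessor, expressed through Pontryagin differences, and lifts it to vectors of sets. Soundness is shown by comparison with an auxiliary exact iteration. Completeness is shown by constructing a disturbance that works backward through all the outer iterates. One could instead compare nested fixed points, as in abstract interpretation of games \cite{hmmr}. That route still needs the error bound and monotonicity of the interval operator. It also needs fixed-point descriptions of the perturbed and nominal winning sets, whose iterations need not terminate. This suggests a question: \emph{is there a problem that the interval algorithm solves without error?}

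\subsection{Main contributions}

We show that there is. Let the controller choose a sampled input and any cell of the subdivision tree that contains the state. Let the environment choose the next state in the corresponding interval enclosure. The interval operator is \emph{equal} to the predecessor operator of this game (Lemma~\ref{lem:exact}), so the synthesis algorithm is the classical B\"uchi algorithm applied to it. Under the Lipschitz and sampling conditions on which the original proof rests (Assumptions~\ref{asp:lip} and~\ref{asp:disc}), one triangle inequality places the game between the perturbed and nominal systems.

This proves \cite[Theorem 1]{lsl} for the same algorithm and with the same constant. The proof uses no set erosion, auxiliary iteration, backward count of iterates, or abstraction relation. It also identifies the output exactly and supplies the monotonicity of the interval operator, which the termination argument in \cite{lsl} uses without proof.

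The contribution is Lemma~\ref{lem:exact} and its use; the other ingredients are known. Placing a model between two systems is the idea of \cite{liu2017}, and our triangle inequality is the estimate behind the error bounds in \cite{li2018,li2021}. Proposition~\ref{prop:compare} is the simplest case of alternating simulation \cite{ahkv}. Proposition~\ref{prop:buchi} is the classical solution of B\"uchi games \cite{thomas,dhm}, which we prove so that no step rests on a citation. A relative of the exactness statement appears in \cite{hmms}, where lazy multi-layered synthesis for safety and reach-avoid objectives is shown to lose nothing against the finest layer. The monograph \cite{book} treats the same subject, but we have not been able to compare with its text.

\subsection{Organization and notation}

Section~\ref{sec:prob} fixes the setting, and Section~\ref{sec:char} proves the two standard facts about games. Section~\ref{sec:dba} contains the new argument. Section~\ref{sec:conclude} concludes.

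\subsubsection*{Notation}
We write $\|\cdot\|$ for the infinity norm, $\Ball{\delta}(x)$ for the closed ball of radius $\delta$ about $x$, and $\wid(A)$ for the diameter of $A$ in this norm. An interval in $\Real^n$ is a product of $n$ bounded real intervals. A vector of sets indexed by $Q$ is identified with a set $V$ of pairs, with components $V(q)=\{x\mid(q,x)\in V\}$.

\section{Problem Formulation}\label{sec:prob}

\subsection{B\"uchi automata}

Let $\varphi$ be an LTL formula over a finite set $AP$ of atomic propositions, recognized by a DBA $(Q,2^{AP},r,q_0,F)$. Here $Q$ is finite, $F\subseteq Q$, and $r:Q\times2^{AP}\to Q$ is total, after adding a rejecting sink if necessary. Thus a word $\sigma_0\sigma_1\cdots$ satisfies $\varphi$ exactly when the run $q_{t+1}=r(q_t,\sigma_t)$ visits $F$ infinitely often.

\subsection{Discrete-time continuous-state systems}

Let $\X\subseteq\Real^n$ and $\U\subseteq\Real^m$ be nonempty and compact, and let $L:\X\to2^{AP}$ be a labeling function. For $\delta\ge0$, system $\sys^\delta$ is
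\[
  x_{t+1}=f(x_t,u_t)+d_t,\qquad u_t\in\U,\quad\|d_t\|\le\delta,
\]
where $f:\Real^n\times\Real^m\to\Real^n$. A control strategy selects $u_t$ from the history $x_0\cdots x_t$. The \emph{winning set} $\win_\sys^\delta(\varphi)$ consists of the initial states from which some strategy ensures, for all disturbances, that the solution stays in $\X$ and that $L(x_0)L(x_1)\cdots$ satisfies $\varphi$. We omit the superscript when $\delta=0$. Set-valued strategies, as used in \cite{lsl}, give the same winning sets, since selecting one permitted input only removes solutions.

\section{Characterization of Winning Sets By Games}\label{sec:char}

\subsection{Games on the product space}

All our games have the same set of positions $P=Q\times\X$ and the same accepting positions $P_F=F\times\X$.

\begin{defn}
A \emph{game} $\G$ assigns to each position a family of nonempty subsets of $Q\times\Real^n$, called \emph{moves}. In each round the controller, knowing the positions so far, selects a move at the current position. The environment then selects the next position from that move. The controller wins a play if it is infinite, stays in $P$, and visits $P_F$ infinitely often. The set of positions from which the controller has a winning strategy is $\win(\G)$. For $V\subseteq P$, let
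\[
  \pre_\G(V)=\{p\in P\mid\text{some move at $p$ is contained in $V$}\}.
\]
\end{defn}

Let $\G^\delta$ be the game whose moves at $(q,x)$ are
\[
  \{r(q,L(x))\}\times\Ball{\delta}(f(x,u)),\qquad u\in\U.
\]
Its plays from $(q_0,x)$ are the solutions of $\sys^\delta$ paired with their runs. The state history determines the run, so
\begin{equation}\label{eq:product}
  \win_\sys^\delta(\varphi)=\{x\mid(q_0,x)\in\win(\G^\delta)\}.
\end{equation}

\begin{prop}\label{prop:compare}
If, at each position, every move of $\G$ contains a move of $\G'$, then $\win(\G)\subseteq\win(\G')$.
\end{prop}
\begin{IEEEproof}
Replace each move prescribed by a winning strategy for $\G$ with a move of $\G'$ inside it. Every play of the new strategy is a play of the old one.
\end{IEEEproof}

\subsection{The B\"uchi iteration}

For an operator $T$ on subsets of $P$, the procedure $\Sdom(T)$ starts with $Z=P_F$ and works in passes. A pass computes
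\begin{equation}\label{eq:inner}
  W^0=Z,\qquad W^{l+1}=W^l\cup\big(T(W^l)\setminus P_F\big)
\end{equation}
until $W^{l+1}=W^l$, calls the result $W$, and sets
\begin{equation}\label{eq:outer}
  \widetilde Z=T(W)\cap P_F.
\end{equation}
If $\widetilde Z=Z$, the procedure returns $W$. Otherwise it starts another pass with $\widetilde Z$ in place of $Z$.

\begin{prop}\label{prop:buchi}
If $T=\pre_\G$ takes finitely many values, then $\Sdom(T)$ terminates and returns $\win(\G)$.
\end{prop}
\begin{IEEEproof}
\emph{Termination.} Each pass ends, because no value of $T$ can enlarge the set in \eqref{eq:inner} twice. Since $T$ is monotone, each $W^l$, and hence $W=\bigcup_lW^l$ and $\widetilde Z$, depends monotonically on $Z$. The first pass has $\widetilde Z\subseteq Z$, so the successive sets $Z$ decrease. By \eqref{eq:outer}, only finitely many are possible.

\emph{Every returned position is winning.} In the last pass, $Z\subseteq T(W)$ and $W^{l+1}\setminus W^l\subseteq T(W^l)$. Choose a move inside $W$ at each position of $Z$, and a move inside $W^l$ at each position of $W^{l+1}\setminus W^l$. A play from $W$ then stays in $W$, and from any of its positions it descends to $W^0\subseteq P_F$ in finitely many rounds.

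\emph{Every winning position is returned.} Fix a strategy that wins from $p$, and let $V$ be the set of all positions on its plays from $p$. Then $p\in V\subseteq T(V)$. Consider a pass that starts with $V\cap P_F\subseteq Z$, as the first one does. A position in $V\setminus W$ is not in $P_F$. Since \eqref{eq:inner} has stopped, it is not in $T(W)$ either, so every move there has a point outside $W$. If one of the plays reached $V\setminus W$, the environment could therefore keep it there forever and defeat the strategy. Hence $V\subseteq W$, and
\[
  V\cap P_F\subseteq T(V)\cap P_F\subseteq T(W)\cap P_F=\widetilde Z.
\]
By induction, $p\in W$ in every pass.
\end{IEEEproof}

\section{DBA Control Synthesis Solves a Game Exactly}\label{sec:dba}

\subsection{Interval computation as an exact predecessor}

Fix $\varepsilon,\mu>0$, and let $[\U]_\mu=\mu\mathbb{Z}^m\cap\U$. Each set
\[
  X_{qq'}=\{x\in\X\mid r(q,L(x))=q'\}
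\]
is given as the union of a fixed finite list of nonempty sets, its \emph{initial cells}. Bisecting a cell cuts it across the middle of a longest side of its bounding interval, with a fixed rule for ties. For a cell $b$ and $v\in[\U]_\mu$, the inclusion function gives an interval $[f](b,v)\supseteq f(b,v)$. In \cite{lsl} the cells are intervals. We never use their shape, so the proof places no condition on the shape of $\X$ or of the labeled regions.

Algorithm~\ref{alg:pre} is \cite[Algorithm 1]{lsl}, a form of interval set inversion \cite{sivia}, without the bookkeeping for rejected cells. It defines the interval operator
\begin{equation}\label{eq:T}
  \IT(V)=\bigcup_{q,q'\in Q}\{q\}\times\IP\big(V(q')\,|\,X_{qq'}\big).
\end{equation}

\begin{algorithm}[htbp]
\caption{$\underline X=\IP(Y\,|\,X)$}\label{alg:pre}
\begin{algorithmic}[1]
\State $\underline X\leftarrow\emptyset$, $\mathit{List}\leftarrow$ the initial cells of $X$
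\While{$\mathit{List}\ne\emptyset$}
  \State remove a cell $b$ from $\mathit{List}$
  \If{$[f](b,v)\cap Y=\emptyset$ for all $v\in[\U]_\mu$}
    \State prune $b$
  \ElsIf{$[f](b,v)\subseteq Y$ for some $v\in[\U]_\mu$}
    \State accept $b$: $\underline X\leftarrow\underline X\cup b$
  \ElsIf{$\wid(b)\ge\varepsilon$}
    \State bisect $b$ and add both halves to $\mathit{List}$
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Let $\Cells_{qq'}$ consist of the initial cells of $X_{qq'}$ and all their descendants under repeated bisection of cells of width at least $\varepsilon$. This family does not depend on $Y$. It is finite, since $n$ successive bisections at least halve the width, and its cells of width less than $\varepsilon$ cover $X_{qq'}$. In particular, Algorithm~\ref{alg:pre} terminates.

\begin{defn}
The \emph{interval game} $[\G]$ has the following moves at $(q,x)$, where $q'=r(q,L(x))$:
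\[
  \{q'\}\times[f](b,v),\qquad x\in b\in\Cells_{qq'},\quad v\in[\U]_\mu.
\]
\end{defn}

\begin{lem}\label{lem:exact}
The operator $\IT$ takes finitely many values and equals $\pre_{[\G]}$.
\end{lem}
\begin{IEEEproof}
Each value is a union of some of the finitely many sets $\{q\}\times b$ with $b\in\Cells_{qq'}$. For the equality, fix $V\subseteq P$ and $(q,x)\in P$, and put $q'=r(q,L(x))$ and $Y=V(q')$. In \eqref{eq:T}, only the call $\IP(Y\,|\,X_{qq'})$ can contribute $(q,x)$. If it accepts a cell containing $x$, that cell gives a move inside $V$.

Conversely, suppose that $x\in b\in\Cells_{qq'}$ and $[f](b,v)\subseteq Y$ for some $v\in[\U]_\mu$. Every cell $a$ on the chain of bisections leading to $b$, including $b$, contains $x$. Hence
\[
  f(x,v)\in[f](a,v)\cap[f](b,v)\subseteq[f](a,v)\cap Y,
\]
and $a$ is not pruned. The cells before $b$ have width at least $\varepsilon$, so the algorithm follows the chain until it accepts a cell, at the latest $b$ itself. Thus $(q,x)\in\IT(V)$.
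\end{IEEEproof}

\subsection{Robustly complete control synthesis}

The synthesis algorithm \cite[Algorithm 2]{lsl} is $\Sdom(\IT)$. Its blocks $Y$ and $Z$ are our $W\setminus P_F$ and $Z$, and its lines 10 and 13 are \eqref{eq:inner} and \eqref{eq:outer}. Its lines 11 and 14 record inputs and do not affect $W$. Completeness uses the following conditions.

\begin{assum}\label{asp:lip}
For some $\rho>0$, all $x,y\in\X$, and all $u,v\in\U$,
\[
  \|f(x,u)-f(y,v)\|\le\rho(\|x-y\|+\|u-v\|).
\]
\end{assum}

\begin{assum}\label{asp:disc}
The discretization satisfies:
\begin{enumerate}[(i)]
\item $\wid([f](b,v))\le\rho\,\wid(b)$ for all cells $b$ and $v\in[\U]_\mu$;
\item every $u\in\U$ is within distance $\mu$ of some $v\in[\U]_\mu$.
\end{enumerate}
\end{assum}

\begin{rem}
Assumption~\ref{asp:disc} is implicit in \cite{lsl}. The error bound imported there from \cite{li2021} assumes (i) and uses (ii) in its proof (see the preprint version). Example~\ref{ex:needed} shows that the theorem is false if either is dropped. Given Assumption~\ref{asp:lip}, condition (i) holds for the interval hull of $f(b,v)$. For an interval $b$ with center $c$, it also holds for the centered form $\Ball{\rho\,\wid(b)/2}(f(c,v))$. Condition (ii) holds if $\U$ is a union of intervals that each contain a grid point: round each coordinate toward that point.
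\end{rem}

\begin{thm}\label{thm:main}
For all $\varepsilon,\mu>0$, the procedure $\Sdom(\IT)$ terminates and returns $W=\win([\G])$. If Assumptions~\ref{asp:lip} and~\ref{asp:disc} hold and $\rho(\varepsilon+\mu)\le\delta$, then
\begin{equation}\label{eq:main}
  \win_\sys^\delta(\varphi)\subseteq W(q_0)\subseteq\win_\sys(\varphi).
\end{equation}
\end{thm}
\begin{IEEEproof}
The first statement follows from Lemma~\ref{lem:exact} and Proposition~\ref{prop:buchi}. For the second, fix $(q,x)\in P$ and let $q'=r(q,L(x))$. Every move of $[\G]$ at $(q,x)$ contains a move of $\G^0$, because $f(x,v)\in[f](b,v)$ when $x\in b$.

Given $u\in\U$, choose $v\in[\U]_\mu$ with $\|u-v\|\le\mu$, and $b\in\Cells_{qq'}$ with $x\in b$ and $\wid(b)<\varepsilon$. Every $y\in[f](b,v)$ satisfies
\begin{align*}
  \|y-f(x,u)\|&\le\|y-f(x,v)\|+\|f(x,v)-f(x,u)\|\\
  &\le\rho\varepsilon+\rho\mu\le\delta.
\end{align*}
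So every move of $\G^\delta$ contains a move of $[\G]$. By Proposition~\ref{prop:compare},
\[
  \win(\G^\delta)\subseteq\win([\G])\subseteq\win(\G^0),
\]
and \eqref{eq:product} gives \eqref{eq:main}.
\end{IEEEproof}

\begin{exmp}\label{ex:needed}
Let $\X=[-1,2]$, $\U=\{0,1\}$, $f(x,u)=u$, $\rho=1$, $\varepsilon=0.1$, and $\delta=0.4$. Let $\varphi$ require a visit to $[0.5,1.5]$. The constant input $1$ shows that $0\in\win_\sys^\delta(\varphi)$. With exact enclosures and $\mu=0.3$, only Assumption~\ref{asp:disc}(ii) fails. The sole sampled input is $0$, so $0\notin W(q_0)$. With $[f]\equiv[-2,3]$ and $\mu=0.25$, only Assumption~\ref{asp:disc}(i) fails. No cell is ever accepted, so $W=\emptyset$.
\end{exmp}

\begin{rem}
The termination argument in \cite{lsl} applies monotonicity, proved there for the exact operator, to $\IT$. Lemma~\ref{lem:exact} justifies this step. A two-sided error bound alone would not. Take a one-state automaton with $F=Q$, $f(x,u)=-x$ on $\X=[-1,1]$, and $0<\delta<1$. Put $T(V)=-V$, except that $T(\X)=[-1+\delta,1]$. Then $T$ lies between $\pre_{\G^\delta}$ and $\pre_{\G^0}$, yet $\Sdom(T)$ alternates forever between $[-1+\delta,1]$ and $[-1,1-\delta]$.
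\end{rem}

\begin{rem}
The variant stated in \cite[Remark 4]{lsl} has the same proof. Under Assumptions~\ref{asp:lip} and~\ref{asp:disc}, let $\delta_1\ge0$ and $\rho(\varepsilon+\mu)\le\delta_2-\delta_1$, and run the algorithm with the enclosures $[f](b,v)+\Ball{\delta_1}(0)$. Every move of the resulting interval game contains a move of $\G^{\delta_1}$, and every move of $\G^{\delta_2}$ contains a move of the interval game. Hence $\win_\sys^{\delta_2}(\varphi)\subseteq W(q_0)\subseteq\win_\sys^{\delta_1}(\varphi)$.
\end{rem}

\begin{rem}
The winning strategy constructed in Proposition~\ref{prop:buchi} depends only on the current position $(q,x)$. Applying the input $v$ of its chosen move therefore realizes $\varphi$ for $\sys^0$ from all of $W(q_0)$, with the automaton state as the only memory.
\end{rem}

\section{Conclusion}\label{sec:conclude}

Pruning and early acceptance in the subdivision procedure never lose a state that some cell of the full tree would certify. The algorithm of Li, Sun, and Liu therefore computes the exact winning set of one fixed game. Under the stated Lipschitz and sampling conditions, its soundness and robust completeness reduce to two inclusions between moves.

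\end{document}
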